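\documentclass[11pt,leqno]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rea}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Neps}{N_\eps}
\newcommand{\Peps}{P_\eps}
\newcommand{\Teps}{T_\eps}
\newcommand{\Weps}{W_\eps}
\newcommand{\Reps}{R_\eps}
\newcommand{\Leps}{\Lambda_\eps}
\newcommand{\Lu}{\Lambda_{\eps,u}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\title{A short proof of convergence for the $\eps$-approximation\\
of normalized completely random measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Argiento, Bianchini and Guglielmi approximate a homogeneous normalized completely random measure by keeping its jumps above a threshold $\eps$, adding one further jump, and normalizing. They obtain convergence in law through the exchangeable partition probability functions of the two measures. We prove their result in a few lines, under the same assumptions: the discarded mass is the remainder of a convergent series, and the mean weight of the added jump is known exactly by symmetry. The argument gives convergence in expected total variation distance, and convergence of the partition probabilities becomes a consequence.

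We also derive their partition formula and their posterior characterization from one joint law. As an application, we show that the added jump dominates the error for the Dirichlet process and the normalized Bessel random measure.

\vskip6pt
\noindent\textbf{Keywords}: Bayesian nonparametrics
\textbullet~normalized completely random measure
\textbullet~truncation
\textbullet~coupling
\textbullet~total variation distance
\end{abstract}

\section{Introduction}
\label{sec:intro}

Normalized completely random measures \citep{Kingman75,RLP03} are widely used as mixing measures in Bayesian nonparametric models. They have infinitely many atoms, so a sampler that updates the mixing measure often works with a finite substitute. \cite{ABG15} proposed one, called $\eps$-NormCRM, extending their construction for the normalized generalized gamma process \citep{ABG16}. It retains the jumps larger than $\eps$. Since there may be none, one extra jump is added before normalizing.

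The main result justifying this method is that the approximation $\Peps$ converges in law to the original measure $P$ as $\eps\to0$, while it collapses to a single atom as $\eps\to+\infty$. This is Proposition~3 in \cite{ABG15}; we always refer to the arXiv version of that paper. The proof of the first limit, the only one we know of, has four stages. The exchangeable partition probability function (eppf) of $\Peps$ is computed as an integral. Its integrand is shown to converge to the one in the formula of \cite{Pitman03} for the eppf of $P$. Two lemmas from \cite{ABG16} are then used to get convergence of the integrals. Finally, the weights are recovered as limiting block frequencies of the partitions, which requires exchanging the limit in $\eps$ with the limit in the sample size.

Here we dispense with all four stages, by comparing $\Peps$ and $P$ on the space where they are built. The two measures share the jumps above $\eps$. Their total variation distance is therefore at most the larger of two weights, that of the discarded jumps and that of the extra jump. The former vanishes because the jumps are summable. The latter is one of $\Neps+1$ exchangeable weights adding up to one, where $\Neps$ is Poisson with diverging mean. This is the whole proof.

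Bounding a truncation error by the discarded mass is a classical idea. It appears in \cite{MulTar98}, \cite{IshJam01} and \cite{ADP19} for stick-breaking priors, and in \cite{CHHB19} for general normalized completely random measures. \cite{Mena26}, in the proof of their Proposition~1, note that a renormalized truncation lies at distance exactly equal to this mass. These bounds do not account for the extra jump of $\Peps$. When other schemes add an atom, as in \cite{ADP19} or \cite{ZhaDas25}, it carries the discarded mass, whereas here the extra jump is independent of the discarded ones and larger than each of them. Also closely related is \citet[Proposition~3.1 and Section~4.1]{LMC19}, who prove convergence in law for an unnormalized approximation with a deterministic number of iid jumps above a threshold. We use none of these results. Our contribution is the observation that the classical comparison, together with symmetry, settles the case of $\Peps$.

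Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:conv} proves the main result and deduces convergence of the eppfs. Section~\ref{sec:post}, which is independent of it, gives a compact derivation of the eppf and of the posterior of $\Peps$, so that Propositions~1--4 in \cite{ABG15} are all covered. Section~\ref{sec:appl} computes the order of the error in two examples, and Section~\ref{sec:disc} concludes.

\section{Preliminaries on normalized completely random measures and their truncation}
\label{sec:prelim}

Let $P_0$ be a probability on the Borel sets of $\Theta\subset\Rea^m$, let $\kappa>0$, and let $\rho\ge0$ be a measurable function on $(0,+\infty)$ with
\begin{equation}
\label{eq:reg}
\int_0^{+\infty}\min\{1,s\}\rho(s)ds<+\infty,
\qquad
\int_0^{+\infty}\rho(s)ds=+\infty .
\end{equation}
Take a Poisson process $\{(J_j,\tau_j)\}_{j\ge1}$ with mean measure $\kappa\rho(s)ds\,P_0(d\tau)$. By \eqref{eq:reg}, $T=\sum_{j\ge1}J_j$ is almost surely positive and finite. The NormCRM$(\rho,\kappa P_0)$ is
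\[
P=\frac1T\sum_{j\ge1}J_j\delta_{\tau_j}.
\]
For $\eps>0$ put
\[
\Leps=\kappa\int_\eps^{+\infty}\rho(s)ds,
\qquad
\rho_\eps(s)=\frac{\kappa\rho(s)}{\Leps},\quad s>\eps .
\]
Again by \eqref{eq:reg}, $\Leps$ is finite, tends to $+\infty$ as $\eps\to0$, and tends to $0$ as $\eps\to+\infty$.

Let $A_\eps=\{j\ge1:J_j>\eps\}$ and $\Neps=\#A_\eps$. We need one basic property of Poisson processes \citep[Section~2.4]{Kingman93}: $\Neps$ is Poisson with mean $\Leps$ and, given $\Neps$, the points indexed by $A_\eps$, listed in random order, are iid from $\rho_\eps(s)ds\,P_0(d\tau)$. Draw one more pair $(J_0,\tau_0)$ from this same law, independently of the process. The $\eps$-NormCRM$(\rho,\kappa P_0)$ is
\begin{equation}
\label{eq:Peps}
\Peps=\frac1{\Teps}\Big(J_0\delta_{\tau_0}+\sum_{j\in A_\eps}J_j\delta_{\tau_j}\Big),
\qquad
\Teps=J_0+\sum_{j\in A_\eps}J_j .
\end{equation}
Thus $\Peps$ is the normalization of $\Neps+1$ iid atoms, as in \cite{ABG15}. If $\rho$ has bounded support, then $\Leps=0$ for large $\eps$. In that case we set $J_0=1$, so that $\Peps=\delta_{\tau_0}$, and we read $(1-\e^{-\Leps})/\Leps$ as $1$.

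Convergence in law of random probabilities refers to the weak topology. We write $\dtv(Q,Q')=\sup_B|Q(B)-Q'(B)|$ for the total variation distance. The supremum may be restricted to a countable generating algebra, so it is measurable. The Prokhorov metric, which metrizes the weak topology, is at most $\dtv$. Hence convergence in expected total variation distance implies convergence in probability, and so in law.

\section{Convergence of the $\eps$-approximation}
\label{sec:conv}

The weight of the extra jump in $\Peps$ and the weight of the discarded jumps in $P$ are
\[
\Weps=\frac{J_0}{\Teps},
\qquad
\Reps=\frac1T\sum_{j\ge1:\,J_j\le\eps}J_j .
\]
These two quantities govern both limits.

\begin{proposition}
\label{prop:main}
For every $\eps>0$,
\begin{equation}
\label{eq:bounds}
\dtv(\Peps,P)\le\max\{\Weps,\Reps\},
\qquad
\dtv(\Peps,\delta_{\tau_0})\le1-\Weps .
\end{equation}
The expectation of the first bound vanishes as $\eps\to0$, and that of the second as $\eps\to+\infty$. In particular,
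\[
\Peps\stackrel{d}{\to}P\ \text{ as }\eps\to0,
\qquad
\Peps\stackrel{d}{\to}\delta_{\tau_0}\ \text{ as }\eps\to+\infty,
\quad\text{where }\tau_0\sim P_0 .
\]
\end{proposition}

\begin{proof}
If two probabilities satisfy $Q\ge\lambda$ and $Q'\ge\lambda$ for some measure $\lambda$, then $Q(B)$ and $Q'(B)$ both lie between $\lambda(B)$ and $1-\lambda(B^c)$, so $\dtv(Q,Q')\le1-\lambda(\Theta)$. For the first bound take
\[
\lambda=\frac{1}{\max\{\Teps,T\}}\sum_{j\in A_\eps}J_j\delta_{\tau_j},
\]
whose mass is $\min\{1-\Weps,1-\Reps\}$. For the second take $\lambda=\Weps\delta_{\tau_0}$.

Since $\sum_{j\ge1}J_j<+\infty$, we have $\Reps\to0$ almost surely as $\eps\to0$. As $\Reps\le1$, also $\E(\Reps)\to0$.

Given $\Neps$, the $\Neps+1$ jumps in \eqref{eq:Peps} are iid. Their weights thus have a common mean, and they add up to one. Hence
\begin{equation}
\label{eq:EW}
\E(\Weps)=\E\Big(\frac1{\Neps+1}\Big)
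=\e^{-\Leps}\sum_{r\ge0}\frac{\Leps^r}{(r+1)!}
=\frac{1-\e^{-\Leps}}{\Leps},
\end{equation}
which tends to $0$ as $\eps\to0$ and to $1$ as $\eps\to+\infty$.
\end{proof}

From now on $P_0$ is non-atomic, as is usual when dealing with partitions, so the locations $\tau_j$ are almost surely distinct. The ties in a sample $\bm\theta=(\theta_1,\dots,\theta_n)$ from $\Peps$ define a partition of $\{1,\dots,n\}$. The eppf $p_\eps(n_1,\dots,n_k)$ is the probability of a given partition with block sizes $n_1,\dots,n_k$. Let $p_0$ be the eppf of $P$. Proposition~2 in \cite{ABG15} now follows, with an error bound, and no expression for either eppf is needed.

\begin{proposition}
\label{prop:eppf}
The laws of samples of size $n$ from $\Peps$ and from $P$ are at total variation distance at most $n\,\E\,\dtv(\Peps,P)$. In particular, for positive integers $n_1,\dots,n_k$ with sum $n$,
\[
|p_\eps(n_1,\dots,n_k)-p_0(n_1,\dots,n_k)|
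\le n\Big(\frac{1-\e^{-\Leps}}{\Leps}+\E(\Reps)\Big)\longrightarrow0
\quad\text{as }\eps\to0 .
\]
\end{proposition}

\begin{proof}
Replacing one factor at a time gives $|\Peps^{\otimes n}(B)-P^{\otimes n}(B)|\le n\,\dtv(\Peps,P)$ for every Borel set $B\subset\Theta^n$. Taking expectations proves the first claim. For the second, let $B$ be the set of vectors whose ties define the given partition, and use \eqref{eq:bounds} and \eqref{eq:EW}.
\end{proof}

In a mixture model the data are drawn from a fixed kernel given $\bm\theta$. The same bound therefore holds for the marginal laws of $n$ observations under the two mixing measures, whatever the kernel.

\section{Partition and posterior distributions of $\Peps$}
\label{sec:post}

The explicit eppf and the posterior are still needed for Gibbs sampling. We follow \cite{ABG15} in using the latent variable of \cite{JLP09}; see \cite{ArgDeI22} for a general law of the number of atoms. The only simplification in this section is that the labels are counted once, before any integration, so that both results can be read from one formula.

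Fix $\eps$ with $\Leps>0$. Let $\bm\theta$ be a sample of size $n$ from $\Peps$, with distinct values $\theta^*_1,\dots,\theta^*_k$ in order of appearance and multiplicities $n_1,\dots,n_k$. Let $J^{(a)}_i$ be the \emph{allocated} jump located at $\theta^*_i$. The other $N_{na}=\Neps+1-k$ atoms are \emph{non-allocated}. Write $P^{(na)}$ for their normalized sum and $w$ for their share of $\Teps$, with $w=0$ if $N_{na}=0$. By construction,
\begin{equation}
\label{eq:decomp}
\Peps=wP^{(na)}+(1-w)\sum_{i=1}^k\frac{J^{(a)}_i}{J^{(a)}_1+\dots+J^{(a)}_k}\,\delta_{\theta^*_i}.
\end{equation}
Finally, let $U=\Gamma_n/\Teps$, where $\Gamma_n\sim gamma(n,1)$ is independent of everything else. For $u>0$ put $\Lu=\kappa\int_\eps^{+\infty}\e^{-us}\rho(s)ds$ and
\[
f_\eps(u)=\frac{u^{n-1}}{\Gamma(n)}\,\frac{k+\Lu}{\Leps}\,\e^{\Lu-\Leps}
\prod_{i=1}^k\int_\eps^{+\infty}\kappa s^{n_i}\e^{-us}\rho(s)ds .
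\]
The next statement comprises Propositions~1 and~4 in \cite{ABG15}. In item~2 we correct a misprint there, where the exponential factor appears twice.

\begin{proposition}
\label{prop:post}
We have $p_\eps(n_1,\dots,n_k)=\int_0^{+\infty}f_\eps(u)du$, and the density of $U$ given $\bm\theta$ is proportional to $f_\eps$. Given $\bm\theta$ and $U=u$, the terms of \eqref{eq:decomp} are distributed as follows.
\begin{enumerate}
\item The law of $N_{na}$ is
\[
\frac{\Lu}{k+\Lu}\mathcal P_1(\Lu)+\frac{k}{k+\Lu}\mathcal P_0(\Lu),
\]
where $\mathcal P_i(x)$ is the law of $i$ plus a Poisson variable of mean $x$. Given $N_{na}$, the non-allocated atoms are iid with law proportional to $\e^{-us}\rho(s)ds\,P_0(d\tau)$ on $s>\eps$.
\item The allocated jumps are independent, and $J^{(a)}_i$ has density proportional to $s^{n_i}\e^{-us}\rho(s)$ on $s>\eps$.
\item The allocated jumps are independent of the non-allocated atoms and of their number. This independence persists if we also condition on the indexes of the allocated jumps.
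\end{enumerate}
\end{proposition}

\begin{proof}
Index the iid atoms of $\Peps$ by $0,\dots,\Neps$, and define labels $c_l$ by $\theta_l=\tau_{c_l}$. Given the atoms, $(U,c_1,\dots,c_n)$ has density
\[
\frac{\Teps^nu^{n-1}\e^{-u\Teps}}{\Gamma(n)}\prod_{l=1}^n\frac{J_{c_l}}{\Teps}
=\frac{u^{n-1}}{\Gamma(n)}\prod_{l=1}^nJ_{c_l}\prod_{j=0}^{\Neps}\e^{-uJ_j}.
\]
Fix a partition with block sizes $n_1,\dots,n_k$ and an integer $r\ge0$. There are $k+r$ atoms with probability $\e^{-\Leps}\Leps^{k+r-1}/(k+r-1)!$, and each has law $\Leps^{-1}\kappa\rho(s)ds\,P_0(d\tau)$ on $s>\eps$. In that case $(k+r)!/r!$ label vectors produce the partition. List the allocated atoms $(s_i,\theta^*_i)$ by block, and the other atoms $(t_j,\xi_j)$ by increasing index. All these label vectors then contribute equally. Multiplying, the joint law of the partition, $U$, $N_{na}=r$ and the listed atoms is
\begin{equation}
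\label{eq:joint}
\begin{split}
\frac{u^{n-1}\e^{-\Leps}}{\Gamma(n)\Leps}\,du
&\times\prod_{i=1}^k\kappa s_i^{n_i}\e^{-us_i}\rho(s_i)ds_i\,P_0(d\theta^*_i)\\
&\times\frac{k+r}{r!}\prod_{j=1}^r\kappa\e^{-ut_j}\rho(t_j)dt_j\,P_0(d\xi_j),
\qquad s_i,t_j>\eps .
\end{split}
\end{equation}
Conditioning on $\bm\theta$ and $U$ fixes the partition, the $\theta^*_i$ and $u$. The product form gives item~2, the independence in item~3, and the law of the atoms in item~1. A single label vector contributes the same product up to a factor depending only on $r$, which gives the rest of item~3.

The second line of \eqref{eq:joint} has total mass
\[
\frac{k+r}{r!}\Lu^r=\e^{\Lu}\Big(\Lu\,\mathcal P_1(\Lu)(\{r\})+k\,\mathcal P_0(\Lu)(\{r\})\Big).
\]
This gives the law of $N_{na}$, and its sum over $r$ is $(k+\Lu)\e^{\Lu}$. Integrating out the $s_i$ as well leaves $f_\eps(u)du\prod_iP_0(d\theta^*_i)$, which yields the eppf and the conditional density of $U$.
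\end{proof}

\section{Dirichlet and normalized Bessel random measures: an application to the approximation error}
\label{sec:appl}

For non-atomic $P_0$, the first bound in \eqref{eq:bounds} loses nothing. Indeed, $\Peps$ and $P$ differ by $\Weps$ on $\{\tau_0\}$, and by $\Reps$ on the set of discarded locations. Hence, almost surely,
\begin{equation}
\label{eq:exact}
\dtv(\Peps,P)=\max\{\Weps,\Reps\}.
\end{equation}
We apply this to the Dirichlet process, where $\rho(s)=\e^{-\omega s}/s$ with $\omega>0$, and to the normalized Bessel random measure of \cite{ABG15}. For the latter, $\rho(s)=\e^{-\omega s}I_0(s)/s$ with $\omega\ge1$ and $I_0(s)=\sum_{h\ge0}(s/2)^{2h}/(h!)^2$.

\begin{proposition}
\label{prop:rate}
For these two intensities, as $\eps\to0$, we have $\E(\Reps)=O(\eps^a)$ whenever $0<2a<\min\{1,\kappa\}$, while
\[
\E\,\dtv(\Peps,P)\sim\frac1{\kappa\log(1/\eps)} .
\]
\end{proposition}

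\begin{proof}
In both cases $s\rho(s)\to1$ as $s\to0$. Thus $\Leps\sim\kappa\log(1/\eps)$, and the sum $D_\eps$ of the discarded jumps has mean $\kappa\int_0^\eps s\rho(s)ds=O(\eps)$. Since $\rho(s)\ge\e^{-\omega s}/s$, superposition shows that $T$ stochastically dominates a $gamma(\kappa,\omega)$ variable, so $\E(T^{-2a})<+\infty$. Using $\Reps\le1$, and then the Cauchy--Schwarz and Jensen inequalities,
\[
\E(\Reps)\le\E(\Reps^a)=\E(D_\eps^aT^{-a})
\le\big(\E(D_\eps)\big)^a\big(\E(T^{-2a})\big)^{1/2}=O(\eps^a).
\]
By \eqref{eq:exact}, $\E\,\dtv(\Peps,P)$ lies between $\E(\Weps)$ and $\E(\Weps)+\E(\Reps)$. The claim now follows from \eqref{eq:EW}.
\end{proof}

\section{Discussion}
\label{sec:disc}

Convergence of the $\eps$-NormCRM rests on two facts, one for each condition in \eqref{eq:reg}. Summability of the jumps makes the discarded weight vanish, and infinite activity makes the weight of the extra jump vanish. Random partitions play no role, and their convergence is inherited from that of the measures.

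The proof also bears on the choice of the threshold. In the examples of Section~\ref{sec:appl} the mean discarded weight decays polynomially in $\eps$, but the mean weight of the extra jump decays only logarithmically. It is therefore worth checking that $\Leps$ is large, and not only that $\eps$ is small. Proposition~\ref{prop:rate} concerns the joint construction \eqref{eq:Peps}; we make no claim that this is the best coupling of the two laws.

\end{document}
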